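# Curvature of Spherical Smoothing at Almost Every Radius, with a Superlinear Zeroth-order Method for Nonsmooth Nonconvex Stochastic Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zeroth-order methods for a Lipschitz continuous function $f$ on $\mathbb R^n$ often work with $f_\eta$, the average of $f$ over balls of radius $\eta$. The gradient of $f_\eta$ is Lipschitz, but it may have a kink at the very point being computed. We ask whether a quasi-Newton method applied to $f_\eta$ has any curvature to learn, and show that it does once a null set of radii is discarded. (I) For $n\ge4$, every Lipschitz $f$, and almost every $\eta$, the gradient $\nabla f_\eta$ is asymptotically affine around *every* point. The relative errors are locally uniform and square-summable over dyadic scales, and square-summability is best possible. If $\nabla f$ has locally bounded variation, then $f_\eta\in C^{2,\alpha}_{\rm loc}$ for all $\alpha<1/2$, and $1/2$ is sharp. (II) For $n\ge2$ and almost every $\eta$, the Hessian of $f_\eta$ exists at every minimizer with quadratic growth. For $n\ge3$, we construct an $f$ such that almost every $f_\eta$ has a global minimizer with no Hessian. (III) As an application, under an error bound, a secant scheme using only sampled function values drives the residual to zero at the rate $(C/k)^{k/2}$, whether or not the Hessian exists.

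## 1. Introduction

Consider the problem

$$\min_{x\in\mathcal X}\ f(x)\triangleq\mathbb E[\tilde f(x,\xi)],\tag{1.1}$$

where $\mathcal X\subseteq\mathbb R^n$ is nonempty, closed, and convex, and $f$ is $L_0$-Lipschitz on $\mathbb R^n$. The spherical smoothing of $f$ is $f_\eta(x)\triangleq\mathbb E[f(x+\eta u)]$, with $u$ uniform on the unit ball.

Marrinan, Shanbhag, and Yousefian [19] apply a gradient scheme (VRG-ZO) and a quasi-Newton scheme (VRSQN-ZO) to this surrogate. They point out that $f_\eta$ need not be twice differentiable, so that earlier analyses such as [27] do not apply. Their quasi-Newton analysis therefore uses only eigenvalue bounds on the approximating matrices. It leaves open whether there is anything for these matrices to approximate. Table 1 summarizes our answer and its relation to earlier results.

**Table 1.** Second-order regularity of $f_\eta$.

| Source | Assumption on $f$ | Radii | Conclusion |
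|---|---|---|---|
| [18, 19], Rademacher's theorem | Lipschitz | all | $C^{1,1}$; Hessian at almost every point |
| Guan and So [10] | Lipschitz gradient | all | Hessian at every point |
| Theorem 3.2 | Lipschitz, $n\ge4$ | almost all | asymptotically quadratic at every point |
| Corollary 3.3 | Lipschitz, $\nabla f\in BV_{\rm loc}$, $n\ge3$ | almost all | $C^{2,\alpha}_{\rm loc}$ for all $\alpha<1/2$ |
| Theorem 4.1 | Lipschitz, $n\ge2$ | almost all | Hessian at every minimizer with quadratic growth |

*(a) Zeroth-order and smoothing methods.* The complexity theory for Lipschitz objectives [6, 16, 18, 19] uses only first-order properties of $f_\eta$. Recent second-order work assumes that $f$ has a Lipschitz gradient, and smooths it over balls [10] or with a Gaussian [17]. A smooth kernel always produces a Hessian, but it defines a different surrogate. Our subject is the surrogate used in [19].

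*(b) Superlinear convergence.* The classical theory assumes a Hölder continuous Hessian [5]. Rates of the form $(C/k)^{k/2}$ are proved in [13, 23] for strongly convex functions, under Lipschitz or self-concordance conditions on the Hessian. Nonsmooth Newton methods assume semismoothness [22], which $\nabla f_\eta$ can fail to have for almost every $\eta$ (Theorem 4.5). Genericity results in the tradition of [25] perturb the problem by a linear term with $n$ free parameters. We vary only the scalar $\eta$, which the user must choose in any case.

*(c) Averages over spheres.* At a fixed radius, ball averaging gains $(n+1)/2$ derivatives in $L^2$; see [3]. Taking a supremum over centers and integrating over radii is the idea behind the maximal estimates of Kolasa and Wolff [15], and wave equation methods are standard for such estimates [12, 21]. We borrow this idea and use a known Strichartz estimate [14]. Guo et al. [11] show that this estimate cannot be summed over frequencies at the critical regularity, which is the regularity that arises here. Our counterexample combines null sets containing spheres of all radii [4, 24] with a construction from the differentiability theory of Lipschitz functions [1, 2, 7].

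*Motivation.* Rademacher's theorem says nothing about the points at which an algorithm terminates. Minimizers of a nonsmooth function tend to lie at its kinks, and the same can happen for $\nabla f_\eta$ (Example 2.4). A useful statement must hold at all points, or at least at all solutions.

> **Goal.** *Determine how much second-order structure $f_\eta$ has at a typical radius when $f$ is only Lipschitz, and whether that structure suffices for superlinear convergence.*

*Outline and contributions.* Section 2 introduces a measure of the failure of $f_\eta$ to be locally quadratic.

(A) *Uniform curvature.* Section 3 proves a sharp square-summability bound for this measure, and finds the sharp Hölder exponent of the Hessian when $\nabla f$ has bounded variation.

(B) *The Hessian at solutions.* Section 4 proves that the Hessian exists at minimizers with quadratic growth, and shows that the growth condition cannot be dropped.

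(C) *A superlinear scheme.* Section 5 applies (A) to both smoothed formulations of [19].

**Notation.** $\mathbb B$ and $\mathbb S$ are the closed unit ball and the unit sphere. Unless stated otherwise, $w$ is uniform on $\mathbb S$. For any function $g$, we write $g_\eta$ for its spherical smoothing. We put $z^\perp\triangleq(0,z_2,\dots,z_n)$. "Twice differentiable at $x$" means that the gradient is Fréchet differentiable at $x$. The constant $C$ may change from line to line.

## 2. Smoothing and curvature

**Lemma 2.1 (Derivatives of the smoothed function).** Let $f$ be $L_0$-Lipschitz.

(i) We have $\|\nabla f_\eta\|\le L_0$ and

$$\nabla f_\eta(x)=\tfrac n\eta\,\mathbb E[f(x+\eta w)\,w].\tag{2.1}$$

In particular, $\nabla f_\eta$ is $(nL_0/\eta)$-Lipschitz, and $(x,\eta)\mapsto\nabla f_\eta(x)$ is locally Lipschitz on $\mathbb R^n\times(0,\infty)$.

(ii) If $f$ is differentiable at $x+\eta w$ for almost every $w\in\mathbb S$, then $f_\eta$ is twice differentiable at $x$, with

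$$\nabla^2f_\eta(x)=\tfrac n\eta\,\mathbb E[w\,\nabla f(x+\eta w)^\top].\tag{2.2}$$

*Proof.* Averaging preserves the Lipschitz constant, and (2.1) is the divergence theorem [9]. Part (ii) follows from (2.1) by dominated convergence. ∎

**Definition 2.2 (Curvature defect).** For a compact set $K$ and $t>0$, let

$$\omega_\eta(t;K)\triangleq\sup_{x\in K}\ \min_{A=A^\top}\ \max_{\|s\|\le t}\ \frac{\|\nabla f_\eta(x+s)-\nabla f_\eta(x)-As\|}{t}.$$

The defect is continuous in $\eta$. Since $t\,\omega_\eta(t;K)$ is nondecreasing in $t$,

$$\omega_\eta(t;K)\le2\,\omega_\eta(2^{-j};K)\qquad\text{for }2^{-j-1}<t\le2^{-j}.\tag{2.3}$$

Lemma 2.1 shows only that the defect is bounded. It tends to zero with $t$ if $f_\eta\in C^2$, and it is $\mathcal O(t^\alpha)$ if $f_\eta\in C^{2,\alpha}_{\rm loc}$. The matrix $A$ may depend on $t$, so a vanishing defect does not by itself produce a Hessian.

We treat both smoothed problems of [19]. Each minimizes a function $h_\eta$ over a set $\mathcal D$ and has a residual map $R$. Let $\beta>0$ be fixed.

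- **(P1)** $\mathcal D=\mathcal X$, $\ h_\eta=f_\eta$, and $R(x,g)=\beta\,(x-\Pi_{\mathcal X}[x-g/\beta])$.
- **(P2)** $\mathcal D=\mathbb R^n$, $\ h_\eta=f_\eta+\frac1{2\eta}\operatorname{dist}^2(\cdot,\mathcal X)$, and $R(x,g)=g+\frac1\eta(x-\Pi_{\mathcal X}[x])$.

In both cases $R$ is continuous, and it is $1$-Lipschitz in $g$. Let $r(x)\triangleq\|R(x,\nabla f_\eta(x))\|$. The stationary points form the closed set $S\triangleq\{x\in\mathcal D:r(x)=0\}$.

**Definition 2.3 (Growth and error bound).** A point $\bar x\in\mathcal D$ is a *minimizer with quadratic growth* if, for some $\sigma>0$, we have $h_\eta(x)\ge h_\eta(\bar x)+\sigma\|x-\bar x\|^2$ for all $x\in\mathcal D$ near $\bar x$. The *error bound* holds at $\bar x\in S$ if, for some $\kappa>0$, we have $\operatorname{dist}(x,S)\le\kappa\,r(x)$ for all $x\in\mathcal D$ near $\bar x$.

Our positive results cannot hold for every radius.

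**Example 2.4 (A prescribed radius can be bad).** Fix $\eta$. Let $f(z)=(\|z\|-\eta)_+\,\varphi(z)$, where $\varphi\in C_c^\infty$ equals $2+z_1/\eta$ on $\eta\mathbb S$. By (2.1),

$$\nabla f_\eta(s)=\tfrac n\eta\,\mathbb E[(s^\top w)_+(2+w_1)w]+\mathcal O(\|s\|^2).$$

Hence $s^\top\nabla f_\eta(s)\ge\|s\|^2/(2\eta)-\mathcal O(\|s\|^3)$, and the origin minimizes $f_\eta$ with quadratic growth. However,

$$\nabla f_\eta(te_1)+\nabla f_\eta(-te_1)=\tfrac{nt}\eta\,\mathbb E[|w_1|^3]\,e_1+\mathcal O(t^2).$$

So there is no Hessian at the origin, and $\omega_\eta(t;\{0\})$ stays bounded away from zero as $t\downarrow0$.

## 3. Uniform curvature at almost every radius

In Example 2.4, a kink of $f$ coincides with the boundary of an averaging ball. A Lipschitz function can have kinks at all locations and scales. We show that they can align with balls of only a few radii, because $g_\eta$ behaves like a wave with $\eta$ as time, and waves disperse.

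### 3.1 Preliminaries

We use two published facts. Write $\zeta$ for the frequency variable and $U(t)=e^{it\sqrt{-\Delta}}$.

**(F1)** (Strichartz estimate [14]; see also [11, (1.2)–(1.3)].) Let $q=2$ if $n\ge4$, and let $2<q<\infty$ if $n=3$. If $\hat g$ is supported in $\{\lambda/2\le\|\zeta\|\le2\lambda\}$, then

$$\Big(\int_{\mathbb R}\|U(t)g\|_\infty^q\,dt\Big)^{1/q}\le C\lambda^{n/2-1/q}\|g\|_2.$$

**(F2)** (Bessel asymptotics [26, Ch. VIII].) We have $\widehat{g_\eta}(\zeta)=m(\eta\|\zeta\|)\hat g(\zeta)$, where $m(\varrho)$ is a constant multiple of $\varrho^{-n/2}J_{n/2}(\varrho)$. For $\varrho\ge\varrho_0>0$,

$$m(\varrho)=\sum_\pm e^{\pm i\varrho}m_\pm(\varrho),\qquad|m_\pm(\varrho)|+\varrho\,|m_\pm'(\varrho)|\le C\varrho^{-(n+1)/2}.$$

Throughout this section, $0<\eta_-<\eta_+$ are fixed.

**Lemma 3.1 (One frequency).** Let $q$ and $g$ be as in (F1), with $\lambda\ge1$. Then

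$$\Big(\int_{\eta_-}^{\eta_+}\|g_\eta\|_\infty^2\,d\eta\Big)^{1/2}\le C\lambda^{-1/2-1/q}\|g\|_2 .$$

*Proof.* Define $g^\pm$ and $g^{\pm,s}$ by multiplying $\hat g$ by $m_\pm(\eta_-\|\zeta\|)$ and by $\|\zeta\|\,m_\pm'(s\|\zeta\|)$, respectively. By (F2), their $L^2$ norms are at most $C\lambda^{-(n+1)/2}\|g\|_2$, uniformly in $s\in[\eta_-,\eta_+]$. The fundamental theorem of calculus gives

$$\|g_\eta\|_\infty\le\sum_\pm\Big(\|U(\pm\eta)g^\pm\|_\infty+\int_{\eta_-}^{\eta_+}\|U(\pm\eta)g^{\pm,s}\|_\infty\,ds\Big).$$

Take $L^q$ norms in $\eta$, and apply Minkowski's inequality and (F1). The resulting power of $\lambda$ is $\frac n2-\frac1q-\frac{n+1}2$. On a bounded interval the $L^q$ norm controls the $L^2$ norm. ∎

### 3.2 Regularity and sharpness

**Theorem 3.2 (Square-summable curvature defect).** Let $n\ge4$, let $f$ be $L_0$-Lipschitz, and let $K$ be compact. Then

$$\int_{\eta_-}^{\eta_+}\sum_{j\ge0}\omega_\eta(2^{-j};K)^2\,d\eta\le CL_0^2,\tag{3.1}$$

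where $C$ depends only on $n$, $\eta_\pm$, and the diameter of $K$. Consequently, for almost every $\eta>0$, the series $\sum_j\omega_\eta(2^{-j};K)^2$ converges for every compact $K$.

*Proof.* Pick $x_0\in K$. Let $F=\chi\cdot(f-f(x_0))$, where $\chi\in C_c^\infty$ equals $1$ on a ball containing $K+(\eta_++2)\mathbb B$. Then $\|F\|_{H^1}\le CL_0$, and $\nabla F_\eta=\nabla f_\eta$ on $K+\mathbb B$ for $\eta\le\eta_+$.

Take a Littlewood–Paley decomposition $F=\sum_{i\ge0}F^i$. Here $F^0$ has frequencies $\|\zeta\|\le2$, and $F^i$ has frequencies $2^{i-1}\le\|\zeta\|\le2^{i+1}$ for $i\ge1$. Put $a_i(\eta)\triangleq4^i\|F^i_\eta\|_\infty$. Lemma 3.1 with $q=2$, and Bernstein's inequality for $i=0$, give

$$\int_{\eta_-}^{\eta_+}a_i(\eta)^2\,d\eta\le C\,4^i\|F^i\|_2^2.\tag{3.2}$$

Summing over $i$ yields $\int\sum_ia_i^2\,d\eta\le C\|F\|_{H^1}^2\le CL_0^2$.

Fix $\eta$ with $\sum_ia_i(\eta)^2<\infty$. By Bernstein's inequality,

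$$\|\nabla F_\eta^i\|_\infty\le C2^{-i}a_i,\qquad\|\nabla^3F^i_\eta\|_\infty\le C2^ia_i.$$

In particular, $\sum_i\nabla F_\eta^i$ converges uniformly to $\nabla F_\eta$. Given $x\in K$ and $j\ge0$, choose $A=\sum_{i\le j}\nabla^2F^i_\eta(x)$. Use Taylor's theorem for $i\le j$ and the triangle inequality for $i>j$. For $\|s\|\le2^{-j}$, this gives

$$\|\nabla f_\eta(x+s)-\nabla f_\eta(x)-As\|\le C\sum_{i\le j}4^{-j}2^ia_i+C\sum_{i>j}2^{-i}a_i.$$

Thus $\omega_\eta(2^{-j};K)\le C\sum_i2^{-|i-j|}a_i(\eta)$. Young's convolution inequality yields $\sum_j\omega_\eta(2^{-j};K)^2\le C\sum_ia_i(\eta)^2$, which proves (3.1). The last assertion follows by taking countably many balls $K$ and intervals of radii. ∎

The hypothesis of the next result holds for differences of convex functions, and hence for weakly convex and piecewise affine functions.

**Corollary 3.3 (Hölder continuous Hessian).** Let $n\ge3$, and let $f$ be Lipschitz with $\nabla f\in BV_{\rm loc}$. For almost every $\eta$, we have $f_\eta\in C^{2,\alpha}_{\rm loc}(\mathbb R^n)$ for all $\alpha<1/2$.

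*Proof.* With $F$ as above, $\nabla F$ is bounded and of bounded variation. Therefore

$$\|\nabla F(\cdot+s)-\nabla F\|_2^2\le2\|\nabla F\|_\infty\|\nabla F(\cdot+s)-\nabla F\|_1\le C\|s\|,$$

which implies $4^i\|F^i\|_2^2\le C2^{-i}$. Lemma 3.1, with $q$ close to $2$ if $n=3$, now gives $\int a_i^2\,d\eta\le C_\delta2^{-(1-\delta)i}$ for every $\delta>0$.

Fix $\alpha\in(0,1/2)$. Then $\sum_i4^{\alpha i}a_i(\eta)^2<\infty$ for almost every $\eta$, and so $\|F_\eta^i\|_\infty\le C2^{-(2+\alpha)i}$. This is the Littlewood–Paley characterization of $F_\eta\in C^{2,\alpha}$. Take a countable union of null sets over $K$, $\eta_\pm$, and $\alpha$. ∎

**Proposition 3.4 (Sharpness).** Let $n\ge3$.

(i) For every square-summable sequence $(c_j)$ of nonnegative numbers, there is a Lipschitz $f$ with $\int_1^{1+2\pi}\omega_\eta(2^{-j};\{0\})\,d\eta\ge c_j$ for all large $j$.

(ii) For the convex function $f(z)=(\|z^\perp\|-z_1)_+$, no $f_\eta$ belongs to $C^{2,\alpha}_{\rm loc}$ with $\alpha>1/2$.

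*Proof.* (i) By Banach's theorem on lacunary coefficients [29, Ch. XII], any real square-summable sequence $(b_j)$ is the sequence of Fourier coefficients, at the frequencies $2^{j+1}$, of a real continuous $2\pi$-periodic function of mean zero. Let $\varphi$ be a primitive of this function, and put $f(z)=\varphi(\|z\|)$.

Then $\nabla f_\eta(0)=0$. For $\eta\in[1,1+2\pi]$, formula (2.1) gives

$$\partial_1f_\eta(se_1)=\tfrac n\eta\,\mathbb E[\varphi(\eta+sw_1)w_1]+\mathcal O(s^2).$$

Take $s=2^{-j-1}$. Definition 2.2 implies $|\partial_1f_\eta(2se_1)-2\partial_1f_\eta(se_1)|\le6s\,\omega_\eta(2^{-j};\{0\})$. Hence the periodic function

$$\Theta(\eta)\triangleq\mathbb E\big[(\varphi(\eta+2sw_1)-2\varphi(\eta+sw_1))\,w_1\big]$$

satisfies $\frac n\eta|\Theta(\eta)|\le6s\,\omega_\eta(2^{-j};\{0\})+\mathcal O(s^2)$.

The Fourier coefficient of $\Theta$ at frequency $1/s$ has modulus $s|b_j|\,\mathbb E[2w_1\sin w_1\,(1-\cos w_1)]$, and this expectation is positive. Therefore

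$$\int_1^{1+2\pi}\omega_\eta(2^{-j};\{0\})\,d\eta\ge\sigma_n|b_j|-\mathcal O(2^{-j}),$$

where $\sigma_n>0$ depends only on $n$. Choose $b_j=(c_j+(j+1)^{-1})/\sigma_n$.

(ii) The distribution $\partial_{11}f$ is a constant multiple of surface measure on the cone $\{z_1=\|z^\perp\|\}$. This measure gives no mass to any sphere. So $\partial_{11}f_\eta(x)$ is continuous and is proportional to the area of the cone inside $x+\eta\mathbb B$.

For $x=x_1e_1$, a point of the cone lies in this ball exactly when $2(z_1-x_1/2)^2\le\eta^2-x_1^2/2$. The area is thus zero at $x_1=\sqrt2\eta$, and of order $\sqrt t$ at $x_1=\sqrt2\eta-t$. ∎

**Remark 3.5.** (i) For an arbitrary Lipschitz map, a bound resembling (3.1) holds on average over the base point [8]. In Theorem 3.2 the supremum over base points is inside the sum, so the conclusion applies wherever an algorithm goes. (ii) Some restriction on $n$ is necessary. For $f(z)=|z|$ on $\mathbb R$, the second derivative of $f_\eta$ jumps at $\pm\eta$ for every $\eta$. (iii) In the setting of Corollary 3.3, the smoothness hypothesis of [5] holds. Hence BFGS with exact gradients is locally Q-superlinearly convergent at any minimizer of $f_\eta$ with a positive definite Hessian.

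## 4. The Hessian at minimizers

Square-summable defects allow the best local matrix $A$ to drift forever as the scale shrinks. We show that this does not happen at minimizers with quadratic growth, although it can happen at other minimizers.

### 4.1 Existence under quadratic growth

**Theorem 4.1 (Existence of the Hessian).** Let $n\ge2$ and let $f$ be Lipschitz. For almost every $\eta>0$, the function $f_\eta$ is twice differentiable, with Hessian (2.2), at every minimizer with quadratic growth of (P1) or (P2).

*Proof.* Fix one of the two problems. For an integer $m\ge2$, let $Z_m$ be the set of pairs $(x,\eta)\in(\mathcal D\cap m\mathbb B)\times[1/m,m]$ such that

$$h_\eta(y)\ge h_\eta(x)+\tfrac1m\|y-x\|^2\qquad\text{for all }y\in\mathcal D\text{ with }\|y-x\|<\tfrac1m.$$

Every minimizer with quadratic growth, paired with its radius, lies in some $Z_m$.

Let $(x,\eta),(x',\eta')\in Z_m$ with $\|x-x'\|<1/m$. Adding the two growth inequalities and using Lemma 2.1(i), we obtain

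$$\tfrac2m\|x-x'\|^2\le(h_\eta-h_{\eta'})(x')-(h_\eta-h_{\eta'})(x)\le C_m|\eta-\eta'|\,\|x-x'\|.$$

Cover $m\mathbb B$ by finitely many balls of diameter less than $1/m$. Over each of them, $Z_m$ is the graph of a Lipschitz function $\eta\mapsto x(\eta)$, which we extend to a Lipschitz function on $[1/m,m]$. It suffices to treat one such curve.

The map $\Psi(\eta,w)=x(\eta)+\eta w$ from $[1/m,m]\times\mathbb S$ to $\mathbb R^n$ is Lipschitz. Its Jacobian is $\eta^{n-1}|1+\dot x(\eta)^\top w|$. Since $n\ge2$, a hyperplane meets $\mathbb S$ in a null set, so the Jacobian is positive almost everywhere.

By the area formula, preimages of null sets under $\Psi$ are therefore null. Apply this to the set where $f$ is not differentiable. By Fubini's theorem, for almost every $\eta$, the function $f$ is differentiable at $x(\eta)+\eta w$ for almost every $w$. Lemma 2.1(ii) completes the proof. ∎

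When $\mathcal X=\mathbb R^n$, these Hessians are positive definite, so the error bound also holds at these points.

### 4.2 A thin family of spheres

The preceding proof works because the centers $x(\eta)$ move along Lipschitz curves. We now let them move irregularly, using a digit construction of the kind introduced by Sawyer [24]. Assume $n\ge3$.

Let $d=(d_j)_{j\ge10}$ be a sequence of independent fair bits, with sample space $\Omega$. Put $\gamma_j=-2+\sin\sqrt j$ and

$$\eta(d)=1+\sum_{j\ge10}d_j2^{-j},\qquad c(d)=\sum_{j\ge10}\gamma_jd_j2^{-j},\qquad Y(d,w)=c(d)e_1+\eta(d)w.$$

The radius $\eta(d)$ is uniform on $[1,1+2^{-9}]$, and $\|Y(d,w)-w\|\le2^{-7}$. Every number in $[-3,-1]$ is a limit point of $(\gamma_j)$.

Suppose $d$ and $d'$ agree up to index $J$, and let $\eta,c$ and $\eta',c'$ be the corresponding values. Since $|\gamma_j-\gamma_J|\le(j-J)/(2\sqrt J)$ for $j>J$,

$$|\eta-\eta'|\le2^{-J},\qquad|c-c'|\le3\cdot2^{-J},\qquad|c-c'-\gamma_J(\eta-\eta')|\le J^{-1/2}2^{-J}.\tag{4.1}$$

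Let $W\triangleq\{w\in\mathbb S:w_1,w_2,w_3\ge1/3\}$. Given $\nu\in\mathbb S$ and $\delta\in(0,1/2]$, call a set $\Gamma\subset\mathbb R^n$ *$(\nu,\delta)$-steep* if $|\nu^\top(y-y')|\ge\delta\|y-y'\|$ for all $y,y'\in\Gamma$. Write $\mathcal H^1$ for one-dimensional Hausdorff measure.

**Lemma 4.2 (Steep sets meet the family in zero length).** Let $W'\subseteq W$ lie within distance $\delta/2$ of $\nu$, and let $\Gamma$ be $(\nu,\delta)$-steep. Then $\mathcal H^1(\Gamma\cap Y(\Omega\times W'))=0$.

*Proof.* Let $y=Y(d,w)$ and $y'=Y(d',w')$ belong to $\Gamma$, where $w,w'\in W'$ and $d,d'$ agree up to index $J$. Put $v=(w+w')/2$. Then $\|v-\nu\|\le\delta/2$ and $v^\top w=v^\top w'=\|v\|^2$. Hence

$$\tfrac\delta2\|y-y'\|\le|v^\top(y-y')|=\big|(c-c')v_1+(\eta-\eta')\|v\|^2\big|.\tag{4.2}$$

By (4.1), this gives $\|y-y'\|\le C_\delta2^{-J}$, and then also $\|w-w'\|\le C_\delta2^{-J}$. We may therefore replace $v$ by $w$ on the right of (4.2), with an error of at most $C_\delta4^{-J}$. The last bound in (4.1) now yields

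$$\|y-y'\|\le C_\delta2^{-J}\big(|1+\gamma_Jw_1|+J^{-1/2}\big).$$

Since $-1/w_1\in[-3,-1]$, the factor in parentheses tends to zero along a subsequence of $J$.

Fix $\tau>0$. A cylinder $I\subseteq\Omega$ is obtained by prescribing the digits up to some index $J$, and $\mathbb P[I]=2^{9-J}$. Call $I$ *good* if $\Gamma\cap Y(I\times W')$ has diameter at most $\tau\,\mathbb P[I]$. We have shown that every $d$ for which $Y(\{d\}\times W')$ meets $\Gamma$ lies in a good cylinder. The maximal good cylinders are disjoint. They therefore provide a cover of $\Gamma\cap Y(\Omega\times W')$ whose diameters sum to at most $\tau$. ∎

The next statement is a consequence of [2, Lemma 4.12]; see also the proof of [7, Lemma 3.5].

**Lemma 4.3 (Alberti and Marchese).** Let $E$ be a compact set with $\mathcal H^1(\Gamma\cap E)=0$ for every $(\nu,\delta)$-steep curve $\Gamma$. For each $\tau>0$, there is a smooth $\phi$ with $0\le\phi\le\tau$ and $\|\nabla\phi\|\le1+2\delta$ on $\mathbb R^n$, and with $\|\nabla\phi-\nu\|\le2\delta$ on $E$.

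Now draw $w$ uniformly from $W$, independently of $d$. Let $\mu$ be the law of $Y=Y(d,w)$, and let $V(y)\triangleq\mathbb E[w\mid Y=y]$. We choose a Borel version of $V$ with $\|V\|\le1$ and $V_3\ge1/3$ everywhere.

**Lemma 4.4 (Small functions with prescribed gradient).** For each $\tau>0$, there is a smooth $\phi$ with $|\phi|\le\tau$ and $\|\nabla\phi\|\le2$ on $\mathbb R^n$, and with $\int\|\nabla\phi-V\|\,d\mu\le\tau$.

*Proof.* Let $\delta=\min\{1/4,\tau/5\}$. Partition $W$ into finitely many Borel sets $W_i$, each within $\delta/2$ of a unit vector $\nu^i$. Put $p_i(y)=\mathbb P[w\in W_i\mid Y=y]$. Then, $\mu$-almost everywhere, $\|V-\sum_ip_i\nu^i\|\le\delta/2$, and $p_i$ vanishes outside the compact set $Y(\Omega\times\overline{W_i})$.

By Lusin's theorem and mollification, there are nonnegative $\chi_i\in C_c^\infty$ with $\sum_i\chi_i\le1$ and $\sum_i\|\chi_i-p_i\|_{L^1(\mu)}\le\delta$. Lemmas 4.2 and 4.3 provide a function $\phi_i$ for each set $Y(\Omega\times\overline{W_i})$. Take these functions so small that $\phi_i\le\tau$ and $\sum_i\phi_i\|\nabla\chi_i\|\le\delta$.

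The function $\phi=\sum_i\chi_i\phi_i$ then satisfies $|\phi|\le\tau$, $\|\nabla\phi\|\le1+3\delta$, and

$$\int\|\nabla\phi-V\|\,d\mu\le\delta+(1+2\delta)\delta+2\delta+\tfrac\delta2\le5\delta.\qquad∎$$

### 4.3 Minimizers without a Hessian

**Theorem 4.5 (The growth condition cannot be dropped).** Let $n\ge3$ and $\mathcal X=\mathbb R^n$. There is a Lipschitz $f$ with the following properties.

(i) For every $\eta>0$, the stationary points of $f_\eta$ form the line $\mathbb Re_1$. Each is a global minimizer at which the error bound holds.

(ii) For almost every $\eta>0$, there is a point of this line at which $\nabla f_\eta$ has no directional derivative in the direction $e_3$.

*Proof.* Let $w^0=(e_1+e_2+e_3)/\sqrt3$. Let $q_0>0$ be the fraction of $W$ lying within $1/20$ of $w^0$, and put $\vartheta=q_0/400$.

*Step 1: a function with an oscillating gradient.* Start from $G_0=0$ and $E_0=\operatorname{supp}\mu$. We construct functions $G_m\in C_c^\infty$, decreasing compact sets $E_m$, and numbers $t_m\downarrow0$ such that

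- (a) $\|\nabla G_m\|\le4$ on $\mathbb R^n$;
- (b) $\mu(E_m\setminus E_{m+1})\le2^{-m-1}\vartheta$, and $\|\nabla G_{m+1}-\nabla G_m-(-1)^mV\|\le2^{-m-4}$ on $E_{m+1}$;
- (c) $t_m\|\nabla^2G_m\|_\infty\le2^{-m}$ and $\|G_{m+1}-G_m\|_\infty\le2^{-m}t_m$.

Suppose $G_m$ and $E_m$ are given. Choose $t_m\le2^{-m}$, smaller than its predecessors, to satisfy the first part of (c). By (b) for the earlier indices, $\nabla G_m$ is within $1/8$ of $0$ or $V$ on $E_m$. Hence there is a cutoff $\psi\in C_c^\infty$ with values in $[0,1]$ that equals $1$ near $E_m$ and is supported in $\{\|\nabla G_m\|<3/2\}$.

Set $G_{m+1}=G_m+(-1)^m\psi\phi$, with $\phi$ from Lemma 4.4. If $\tau$ is small enough, then $\tau\|\nabla\psi\|_\infty\le1/2$, which gives (a), and the second part of (c) holds. For small $\tau$, Markov's inequality and inner regularity also give a compact set $E_{m+1}\subseteq E_m$ satisfying (b).

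The uniform limit $G=\lim G_m$ is $4$-Lipschitz, and $\|G-G_m\|_\infty\le2^{1-m}t_m$. Together with (c), this shows that

$$\frac{G(y+t_me_3)-G(y-t_me_3)}{2t_m}-\partial_3G_m(y)\to0\quad\text{uniformly in }y.\tag{4.3}$$

The set $E_\infty=\bigcap_mE_m$ has $\mu(E_\infty)\ge1-\vartheta$.

*Step 2: the oscillation survives averaging.* Let $\chi\in C_c^\infty$ take values in $[0,1]$, be supported in $w^0+\frac15\mathbb B$, and equal $1$ on $w^0+\frac1{10}\mathbb B$. For any $w\in\mathbb S$, we have $\chi(Y(d,w))=0$ unless $w\in W$. Also, $\chi(Y(d,w))=1$ when $\|w-w^0\|\le1/20$.

Put $g=\chi G$. For fixed $d$, write $\eta=\eta(d)$ and $x=c(d)e_1$, and define

$$Q_m(d)\triangleq\frac{\partial_2g_\eta(x+t_me_3)-\partial_2g_\eta(x-t_me_3)}{2t_m}.$$

By (2.1) and (4.3), with $w$ again uniform on $\mathbb S$,

$$Q_m(d)=\tfrac n\eta\,\mathbb E_w\big[(\chi\,\partial_3G_m+G\,\partial_3\chi)(Y(d,w))\,w_2\big]+o(1).$$

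By (b) and (a), the function $(-1)^m\partial_3(G_{m+1}-G_m)$ is at least $1/4$ on $E_\infty$ and at least $-8$ everywhere.

By Markov's inequality, with probability at least $1/2$ over $d$, the fraction of $w\in W$ with $Y(d,w)\notin E_\infty$ is at most $2\vartheta$. For each such $d$,

$$\liminf_{m\to\infty}\ (-1)^m\big(Q_{m+1}(d)-Q_m(d)\big)\ge\tfrac n\eta\,\mathbb P[w\in W]\Big(\frac{q_0-2\vartheta}{12}-16\vartheta\Big)>0.$$

Thus $Q_m(d)$ has no limit. The corresponding radii $\eta(d)$ form a set $T$ of positive Lebesgue measure.

*Step 3: symmetrization and rescaling.* Define

$$\bar g(z)=\sum_{\sigma_2,\sigma_3=\pm1}\sigma_2\sigma_3\,g(z_1,\sigma_2z_2,\sigma_3z_3,z_4,\dots,z_n).$$

This Lipschitz function is supported in $2\mathbb B$ and is odd in each of $z_2$ and $z_3$. So $\bar g_\eta$ and $\nabla\bar g_\eta$ vanish on $\mathbb Re_1$. At $x=c(d)e_1$ and $\eta=\eta(d)$,

$$\frac{\partial_2\bar g_\eta(x+t_me_3)-\partial_2\bar g_\eta(x)}{t_m}=4Q_m(d).$$

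Enumerate the positive rationals as $\lambda_1,\lambda_2,\dots$. Choose centers $z^l\in\mathbb Re_1$ so that the balls $z^l+4\lambda_l\mathbb B$ are disjoint and form a locally finite family. Let

$$H(z)=\sum_l\lambda_l\,\bar g\big((z-z^l)/\lambda_l\big).$$

Then $H$ is Lipschitz and has the same symmetries as $\bar g$. For $\eta\in\lambda_lT$, only the $l$th term contributes to $H_\eta$ near the rescaled center. Hence $\nabla H_\eta$ has no derivative in the direction $e_3$ at that point of $\mathbb Re_1$. By the Lebesgue density theorem, $\bigcup_l\lambda_lT$ has full measure in $(0,\infty)$.

*Step 4: making the line optimal.* Let $\rho(z)=\|z^\perp\|$. By symmetry and scaling, $\rho_\eta(x)=\eta\,\Phi(\|x^\perp\|/\eta)$ for an even convex function $\Phi$. By Lemma 2.1(ii), $\rho_\eta$ is twice differentiable on $\mathbb Re_1$, and (2.2) gives $\Phi''(0)>0$. Since $\Phi'$ is nondecreasing, there is $\sigma>0$ with $\Phi'(t)\ge\sigma\min\{t,1\}$ for $t\ge0$.

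Since $\nabla H_\eta$ vanishes on the line, Lemma 2.1(i) gives

$$\|\nabla H_\eta(x)\|\le n\operatorname{Lip}(H)\min\{\|x^\perp\|/\eta,1\}.$$

Set $f=\rho+\sigma H/(2n\operatorname{Lip}(H))$. For every $\eta>0$ and every $x$ off the line,

$$\nabla f_\eta(x)^\top\frac{x^\perp}{\|x^\perp\|}\ge\frac\sigma2\min\{\|x^\perp\|/\eta,1\}.$$

On the line, $f_\eta$ is constant and its gradient vanishes. This proves (i). Part (ii) follows from Step 3 and the twice differentiability of $\rho_\eta$ on the line. ∎

## 5. A superlinear zeroth-order framework

Theorem 4.5 shows that an analysis for general Lipschitz $f$ cannot assume a Hessian or semismoothness, even under an error bound. Theorem 3.2 offers a substitute: secant pairs give an accurate model when their length is comparable to that of the step.

### 5.1 Algorithm description

**Assumption 5.1 (Problem properties).** The function $\tilde f(\cdot,\xi)$ is $\tilde L_0(\xi)$-Lipschitz on $\mathbb R^n$, with $\mathbb E[\tilde L_0(\xi)^2]\le L_0^2$. We are also given a safeguard sequence $\{z_k\}\subset\mathcal D$ such that $r(z_k)\to0$ almost surely, where computing $z_k$ takes a number of evaluations polynomial in $k$.

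When $h_\eta$ is bounded below on $\mathcal D$, the constant-stepsize VRG-ZO iterates of [19, Section 3.2] provide such a sequence for (P1). The same gradient iteration applied to $h_\eta$ provides one for (P2).

We use the estimator

$$\hat g(x)=\frac1N\sum_{j=1}^N\frac n{2\eta}\big(\tilde f(x+\eta w^j,\xi^j)-\tilde f(x-\eta w^j,\xi^j)\big)w^j,$$

with fresh independent samples at each call. It is unbiased by (2.1), and its mean squared error is at most $n^2L_0^2/N$.

Algorithm 1 combines a finite-difference secant model [20] with a residual-minimizing step, in the spirit of Levenberg–Marquardt methods under an error bound [28]. It tries several step lengths, so the error bound constant need not be known.

> **Algorithm 1** (SEC-ZO: a zeroth-order secant method).
>
> **Input:** $x_1\in\mathcal D$, $\tau_1=1$, and $\alpha\in[0,1/2)$. For $k=1,2,\dots$:
>
> 1. Set $\varepsilon_k=k^{-1/2}\tau_k^{1+\alpha}$, and use the batch size $N_k=\lceil k^3/\varepsilon_k^2\rceil$ throughout this iteration. Compute $g_k=\hat g(x_k)$.
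> 2. For $l=1,\dots,k$, put $t=l\tau_k$. Define $B_{k,l}$ by the secant equations $B_{k,l}(te_i)=\hat g(x_k+te_i)-g_k$ for $i=1,\dots,n$. Choose
> $$x_{k,l}\in\operatorname*{argmin}_{x\in\mathcal D,\ \|x-x_k\|\le t}\big\|R\big(x,\ g_k+B_{k,l}(x-x_k)\big)\big\|.$$
> 3. Compute $\hat r(x)=\|R(x,\hat g(x))\|$ at $x_{k,1},\dots,x_{k,k}$ and at $z_k$. Let $x_{k+1}$ be the point with the least value.
> 4. Set $\tau_{k+1}=\min\{1,\ \hat r(x_{k+1})+\varepsilon_k\}$.

### 5.2 Convergence analysis

**Theorem 5.2 (Rate and complexity of SEC-ZO).** Let $n\ge4$, and let Assumption 5.1 hold for (P1) or (P2). There is a null set of radii, depending only on $f$, outside which the following statements hold almost surely.

**(i)** We have $r(x_k)\to0$, and $r(x_k)\le\tau_k$ for all large $k$.

Suppose in addition that $\{x_k\}$ is bounded and that the error bound holds at each of its limit points.

**(ii) [Lipschitz objective]** If $\alpha=0$, there is a finite random constant $C$ such that

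$$r(x_k)\le\tau_k\le(C/k)^{k/2}\qquad\text{for all large }k.$$

As $\epsilon\downarrow0$, the scheme reaches $r(x_k)\le\epsilon$ within $(2+o(1))\frac{\log(1/\epsilon)}{\log\log(1/\epsilon)}$ iterations and $\tilde{\mathcal O}(\epsilon^{-2})$ function evaluations.

**(iii) [Gradient of bounded variation]** If $\nabla f\in BV_{\rm loc}$ and $\alpha>0$, then $\tau_{k+1}\le C\tau_k^{1+\alpha}$ for all large $k$. The corresponding counts are $\mathcal O(\log\log(1/\epsilon))$ iterations and $\tilde{\mathcal O}(\epsilon^{-2-2\alpha})$ evaluations.

*Proof.* Discard the exceptional radii of Theorem 3.2 and, for (iii), those of Corollary 3.3.

(i) Iteration $k$ makes at most $(n+3)k$ calls to $\hat g$. By Chebyshev's inequality, each call has error above $\varepsilon_k$ with conditional probability at most $n^2L_0^2/k^3$. By the Borel–Cantelli lemma, all errors in iteration $k$ are at most $\varepsilon_k$ for large $k$.

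Then $\tau_{k+1}\le r(z_k)+2k^{-1/2}\to0$. The truncation in step 4 is eventually inactive, and

$$r(x_{k+1})\le\tau_{k+1}\le\min_lr(x_{k,l})+2\varepsilon_k.\tag{5.1}$$

(ii) Let $K$ be a ball containing the iterates. Their limit points form a compact subset of $S$. Hence there is an integer $\kappa$ with $\operatorname{dist}(x_k,S)\le\kappa r(x_k)\le\kappa\tau_k$ for all large $k$.

Take $k\ge\kappa$ large, and put $t=\kappa\tau_k$ and $\omega_k=\omega_\eta(t;K)$. Let $A$ attain the minimum in Definition 2.2 at $x_k$. The secant equations give $\|(B_{k,\kappa}-A)te_i\|\le t\omega_k+2\varepsilon_k$ for each $i$. Consequently, for $\|s\|\le t$,

$$\|g_k+B_{k,\kappa}s-\nabla f_\eta(x_k+s)\|\le\Delta_k\triangleq3\sqrt n\,(t\omega_k+\varepsilon_k).$$

A point of $S$ nearest to $x_k$ is feasible for the subproblem with $l=\kappa$, and its model residual is at most $\Delta_k$. Thus $r(x_{k,\kappa})\le2\Delta_k$, and (5.1) yields

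$$\tau_{k+1}\le C\tau_k\big(\omega_k+k^{-1/2}\tau_k^\alpha\big).\tag{5.2}$$

By Theorem 3.2 and (2.3), $\omega_k\to0$. So there is $k_0$ such that, for $k\ge k_0$, inequality (5.2) holds, $\kappa\tau_k\le1$, and $\tau_{k+1}\le\tau_k/2$. The numbers $\kappa\tau_k$ with $k\ge k_0$ then lie in distinct dyadic intervals. Therefore

$$\sum_{k\ge k_0}\omega_k^2\le4\sum_{j\ge0}\omega_\eta(2^{-j};K)^2\triangleq M<\infty.$$

Multiply $m$ consecutive instances of (5.2). The arithmetic–geometric mean and Cauchy–Schwarz inequalities give

$$\tau_{k_0+m}\le\Big(\frac Cm\sum_{k=k_0}^{k_0+m-1}\big(\omega_k+k^{-1/2}\big)\Big)^m\le\Big(\frac{C(\sqrt M+2)}{\sqrt m}\Big)^m.$$

After enlarging $C$, this is the stated rate, and the iteration count follows.

As long as $\tau_k>\epsilon$, iteration $k$ uses at most $2(n+3)k\lceil k^4\epsilon^{-2-2\alpha}\rceil$ evaluations, together with polynomially many for $z_k$. Summing over at most $\mathcal O(\log(1/\epsilon))$ iterations gives the evaluation count.

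(iii) Corollary 3.3 gives $\omega_k\le C\tau_k^\alpha$. Substitute this into (5.2), and count evaluations as in (ii). ∎

**Remark 5.3.** (i) The rate in Theorem 5.2(ii) has the form known for BFGS on smooth, strongly convex functions [13, 23], although our iterations use many secant pairs. It applies to bounded runs on the function of Theorem 4.5, where the Hessian fails to exist at some solutions. (ii) The guarantee is asymptotic and pathwise, and its constants depend on $n$ and $\eta$. It does not replace the global bounds of [6, 16, 19], which need no error bound. (iii) For $\mathcal X=\mathbb R^n$, step 2 is a convex least-squares problem over a ball. For general $\mathcal X$ it may be nonconvex. It requires no evaluations of $\tilde f$, and we have not counted its arithmetic cost.

## 6. Concluding Remarks

At a prescribed radius, spherical smoothing of a Lipschitz function can leave a kink in the gradient at a minimizer. For $n\ge4$ and almost every radius, no such kink remains anywhere. The curvature may still drift from one scale to the next, but the defects are square-summable, and the drift stops at minimizers with quadratic growth. Drawing $\eta$ once from any distribution with a density is therefore enough to permit superlinear convergence under an error bound.

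We have not determined whether Theorem 3.2 holds for $n=2$ or $n=3$, where the required Strichartz estimate fails. Nor have we shown that the damped limited-memory update of [19] can exploit this structure.
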